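# Optimal Estimation of the Number of Clusters over a Range of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k(t)$ be the number of connected components of the level set $\{f\ge t\}$ of a probability density $f$ on $\mathbb R^d$ of smoothness $\beta$. We ask what $n$ observations reveal about $k(t)$ when $t$ is drawn uniformly from an interval and nothing is assumed about the critical points of $f$. Put $\gamma=(\beta-d)/(2\beta+d)$. The minimax probability of a wrong count is of order $n^{-\gamma}$ if $\beta>d$, and stays bounded away from zero if $\beta<d$. Our main result is that, for $\beta>d$, the mean number of clusters can be estimated strictly faster: its minimax rate over Nikolskii balls with finite integrability index is $(n\log n)^{-\gamma}$. The estimator sorts the components of a graph by size and corrects the bias of each size class separately.

*Index Terms* — Cluster analysis, Connected component, Level set, Minimax rate, Total persistence.

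*AMS Classification*: 62G05, 62G20, 62H30.

## 1 Introduction

One of the first things asked of a cluster analysis is how many groups the population contains. Hartigan [12] gives the question a precise meaning. The clusters of a density $f$ at level $t$ are the connected components of
$$\mathcal L(t)=\{x\in\mathbb R^d: f(x)\ge t\},$$
and the target is their number $k(t)$.

Following Cuevas, Febrero and Fraiman [10], Biau, Cadre and Pelletier [2] estimate $k(t)$ by counting the components of a graph. They prove consistency when $\nabla f$ does not vanish on $\{f=t\}$. Two positions taken in [2] motivate our work. The first is that $t$ is a resolution chosen freely by the user. Such a user cannot know how close $t$ is to a critical value of $f$. The second is that one need not reconstruct clusters in order to count them. This is offered as a computational saving, but it might also have a statistical content.

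We therefore fix an interval $I$ of levels, drop the gradient condition, and ask two questions. At what proportion of the levels must the count be wrong? Can the integrated count
$$\kappa(f)=\int_I k(t)\,dt$$
be estimated more accurately than this proportion suggests? Up to the length of $I$, $\kappa(f)$ is the mean number of clusters. When $I\supset[0,\max f]$, it is the total persistence of $f$ in degree zero, a relative of the linear variation of Kronrod [16].

We answer both questions for densities of smoothness $\beta>d$. With $\gamma=(\beta-d)/(2\beta+d)$, the minimax proportion of miscounted levels is of order $n^{-\gamma}$. It is attained by counting the components of a level set estimate, so avoiding that estimate gains nothing here. In contrast, the minimax rate for $\kappa(f)$ is $(n\log n)^{-\gamma}$. Thus clusters that are too faint to be counted level by level can still be counted in the aggregate.

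Work subsequent to [2] gives rates for levels or clusters satisfying a separation or regularity condition (Steinwart [22], Jiang [14], Bobrowski, Mukherjee and Taylor [3], Wang, Lu and Rinaldo [24]). The rates for persistence diagrams in Bubenik, Carlsson, Kim and Luo [5] and Henneuse [13] concern the bottleneck distance, which ignores the number of short-lived clusters.

The closest bound we know is due to Perez [18], building on Cohen-Steiner, Edelsbrunner, Harer and Mileyko [9] and Buhovsky et al. [6]. On a Sobolev ball of order $\beta>d$, the map $f\mapsto k$ is Hölder from $L^\infty$ to $L^1$ with any exponent below $1-d/\beta$. Combined with sup-norm estimation, this yields $n^{-\gamma+\varepsilon}$ when the derivatives are bounded, and a polynomially slower rate when they are only in $L^p$. To our knowledge, neither a minimax lower bound nor a rate faster than $n^{-\gamma}$ was available for $d\ge2$.

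The replacement of $n$ by $n\log n$ was discovered for the $L^1$ norm by Lepski, Nemirovski and Spokoiny [17], and shown to be sharp on Nikolskii balls by Han, Jiao and Mukherjee [11]; see also Cai and Low [7]. We borrow their principle: estimate a smoothed functional without bias, and match moments for the lower bound. For $d=1$ we have $\int_0^\infty k=\frac12\|f'\|_1$, and our result is a close relative of theirs.

For $d\ge2$, connectivity is not local, and a component covering $m$ cells of a grid depends on about $m$ unknown coefficients. Removing its bias requires a smoothing $\sqrt m$ times coarser. We show that the scarcity of large components more than pays for this. The idea of treating small components locally while using the scarcity of large ones appears, for noiseless graphs, in Chazelle, Rubinfeld and Trevisan [8].

Section 2 defines the estimators. Section 3 states and proves the results. The geometric estimates are collected in Appendix A.

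## 2 Notation and assumptions

Let $d\ge1$, $\Omega=[0,1]^d$ and $I=[a,b]$ with $0\le a<b<\infty$. For a continuous $u:\Omega\to\mathbb R$, let $k(u,t)$ be the number, possibly infinite, of components of $\{u\ge t\}$. It is a Borel function of $t$ by Proposition A.4. We write $\kappa(u)=\int_Ik(u,t)\,dt$ and $k(t)=k(f,t)$.

Fix $\beta>0$, $1\le p\le\infty$ and $L>0$. Put $r=\lfloor\beta\rfloor+1$, $\Delta_vf=f(\cdot+v)-f$, and
$$|f|_{\beta,p}=\sup_{v\ne0}\|v\|^{-\beta}\|\Delta_v^rf\|_p .$$

**Assumption 1** The observations $X_1,\dots,X_n$ are i.i.d. with density $f\in\mathcal F$, where $\mathcal F$ is the set of continuous densities on $\mathbb R^d$ that vanish outside $\Omega$ and satisfy $|f|_{\beta,p}\le L$.

**Assumption 2** Some $\mathcal C^\infty$ density $f_0\in\mathcal F$ with $|f_0|_{\beta,p}<L$ is equal to a constant $t_0\in(a,b)$ on a cube $\Gamma$.

The class $\mathcal F$ is a Nikolskii ball, and a Hölder ball when $p=\infty$ and $\beta\notin\mathbb N$. Assumption 2 serves only for the lower bounds, and holds whenever $L$ is large enough. The letters $c,C$ denote positive constants depending only on $d,\beta,p,L,I$ and on fixed auxiliary functions such as $f_0$.

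**The graph.** Let $1/h$ be an integer. Divide $\Omega$ into $N=h^{-d}$ closed cubes of side $h$, called *cells*, with vertex set $\mathcal Z$. The tent functions $w_z(x)=\prod_i(1-|x_i-z_i|/h)_+$, $z\in\mathcal Z$, sum to one on $\Omega$. An *$h$-spline* is a continuous function on $\Omega$ that is a polynomial on each cell. All degrees will be bounded in terms of $d$ and $\beta$. We set
$$|u|_h=\sum_Q\sup_Q|u|,$$
where the sum runs over the cells.

For an $h$-spline $u$, the graph $\mathcal G(u,t)$ has one node for each cell $Q$ and each component of $Q\cap\{u\ge t\}$. Two nodes are joined when the corresponding sets intersect. This graph is finite (Proposition A.1), and its components correspond to those of $\{u\ge t\}$.

The *trace* of a component is the set of cells it meets, and its *size* is the number of these cells. For a family $\mathcal S$ of sets of cells, $k^{\mathcal S}(u,t)$ counts the components with trace in $\mathcal S$. In particular, $k^{\ge m}$ counts those of size at least $m$, and $k^{[m]}=k^{\ge m}-k^{\ge2m}$. The integrals over $I$ are written $\kappa^{\mathcal S}$, $\kappa^{\ge m}$ and $\kappa^{[m]}$. An inclusion of sets is called *faithful* if it induces a bijection between their components.

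**The preliminary estimator.** Let $P=(P_1,\dots,P_J)$ be an orthonormal basis of the polynomials of degree less than $r$ in $L^2([-\frac12,\frac12)^d)$. The boxes $B_z=z+[-\frac h2,\frac h2)^d$ are disjoint. Put
$$\psi_z(x)=h^{-d}P\Big(\frac{x-z}h\Big)\mathbf 1_{B_z}(x),\qquad\theta_z=\int\psi_zf,\qquad\hat\theta_z=\frac1n\sum_{l=1}^n\psi_z(X_l).$$
Each $y=(y_z)\in(\mathbb R^J)^{\mathcal Z}$ defines an $h$-spline
$$g_y(x)=\sum_zw_z(x)\Big\langle y_z,P\Big(\frac{x-z}h\Big)\Big\rangle ,$$
and for every cell $Q$,
$$\sup_Q|g_y-g_{y'}|\le C\sum_{z\in Q\cap\mathcal Z}\|y_z-y'_z\|.\tag{2.1}$$
We set $\Pi_hf=g_\theta$, $f_n=g_{\hat\theta}$ and $\sigma=(nh^d)^{-1/2}$.

**The estimator of $\kappa(f)$.** Fix a probability density $K$ on $\mathbb R^J$ whose characteristic function $\chi$ is $\mathcal C^\infty$ and supported in the unit ball. The normalized squared modulus of the Fourier transform of a smooth bump with small support will do. Write $K_\eta=\eta^{-J}K(\cdot/\eta)$.

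Let $n'$ be an independent Poisson variable with mean $\nu=n/2$. Define
$$\hat K_{z,\eta}=\prod_{l\le n'}\Big(1-\frac1\nu\langle\psi_z(X_l),\nabla\rangle\Big)K_\eta .$$
This is a Schwartz function with integral one, which depends only on the observations in $B_z$. It is a Poisson analogue of the deconvolution kernel of Stefanski and Carroll [21].

Given a power of two $M$, put $\eta_m=\sigma\sqrt{m/M}$ and
$$T_m=\int\kappa^{[m]}(g_y)\prod_{z\in\mathcal Z}\hat K_{z,\eta_m}(y_z)\,dy,\qquad
\hat\kappa_n=\kappa^{\ge M}(f_n)+\sum_{m=1,2,4,\dots,M/2}T_m .$$
If $n'>n$, we set $\hat\kappa_n=0$ instead. Averaging over $n'$ removes the randomization without increasing the risk.

## 3 Main results

Recall that $\gamma=(\beta-d)/(2\beta+d)$. All bounds are stated for $n$ large enough.

**Theorem 3.1** *Suppose that Assumption 1 holds with $\beta>d$.*

*(i) Let $h\asymp(n\log n)^{-1/(2\beta+d)}$, and let $M$ be the largest power of two not exceeding $c_0\log N$, where $c_0>0$ is a small enough constant. Then*
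$$\sup_{f\in\mathcal F}\mathbb E|\hat\kappa_n-\kappa(f)|\le C(n\log n)^{-\gamma}.$$

*(ii) If Assumption 2 holds and $p<\infty$, then every estimator $\tilde\kappa$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E|\tilde\kappa-\kappa(f)|\ge c(n\log n)^{-\gamma}.$$

**Theorem 3.2** *Suppose that Assumption 1 holds.*

*(i) If $\beta>d$ and $h\asymp n^{-1/(2\beta+d)}$, then*
$$\sup_{f\in\mathcal F}\int_I\mathbb E|k(f_n,t)-k(t)|\,dt\le Cn^{-\gamma}.$$

*(ii) If Assumption 2 holds, then every integer-valued estimator $\tilde k(t)$ satisfies*
$$\sup_{f\in\mathcal F}\int_I\mathbb P\big(\tilde k(t)\ne k(t)\big)\,dt\ \ge\ \begin{cases}c\,n^{-\gamma}&\text{if }\beta>d,\\ c\,(\log n)^{-d}&\text{if }\beta=d,\\ c&\text{if }\beta<d.\end{cases}$$

For $\beta>d$, the rate $n^{-\gamma}$ is therefore minimax both for the probability of error and for the absolute error at a uniformly chosen level. For instance, take $d=2$ and $\beta=3$. Any method that returns a clustering at each level has, in the worst case, the wrong number of clusters on a set of levels of expected length at least $cn^{-1/8}$. The mean number of clusters can nevertheless be estimated to within $C(n\log n)^{-1/8}$.

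**Remark** Two boundary cases are not settled here. We have no matching upper bound at $\beta=d$. Theorem 3.1 (ii) excludes $p=\infty$, as does the lower bound of [11] for the $L^1$ norm. Note also that the tuning uses $\beta$ and $L$, and that we do not claim that $\hat\kappa_n$ is practical to compute.

The upper bounds rest on three lemmas, in which $\beta>d$ and $f\in\mathcal F$.

**Lemma 3.1** *We have $\|f\|_\infty\le C$, $\kappa(f)\le C$, and*
$$\int_{\mathbb R}|k(f,t)-k(\Pi_hf,t)|\,dt\le Ch^{\beta-d}.$$

**Proof** The linear operator $\Pi_h$ reproduces polynomials of degree less than $r$. It satisfies $\sup_Q|\Pi_hu|\le Ch^{-d}\|u\|_{L^1(2Q)}$, where $2Q$ is the concentric cube of side $2h$. Hence $\Pi_hf\to f$ uniformly as $h\to0$. The Bramble–Hilbert lemma [4], followed by the equivalence of the $K$-functional and the modulus of smoothness [15], gives
$$\|f-\Pi_hf\|_{L^1(\Omega)}\le C\inf_u\big(\|f-u\|_1+h^r\|\nabla^ru\|_1\big)\le C\sup_{\|v\|\le h}\|\Delta_v^rf\|_1\le Ch^\beta .$$
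The last step uses Hölder's inequality on a bounded set.

Put $h_j=2^{-j}h$ and $u_j=\Pi_{h_j}f$. By equivalence of norms on polynomials,
$$|u_{j+1}-u_j|_{h_{j+1}}\le Ch_j^{-d}\|u_{j+1}-u_j\|_{L^1(\Omega)}\le Ch_j^{\beta-d}.\tag{3.1}$$
Since $|\cdot|_h\le|\cdot|_{h/2}$, summation yields
$$|f-\Pi_hf|_h\le Ch^{\beta-d}.\tag{3.2}$$
Taking $h=1$ bounds $\|f\|_\infty$.

By (3.1) and Proposition A.2 (i), $\int|k(u_j,t)-k(u_0,t)|\,dt\le Ch^{\beta-d}$ for all $j$. By Fatou's lemma, it suffices to show that $k(u_j,t)\to k(f,t)$ for almost every $t$. Proposition A.4 gives $\liminf_jk(u_j,t)\ge k(f,t)$ outside a countable set.

For the reverse inequality, let $e_j=e_{h_j}[f-u_j]$ be the envelope (A.1), so that $u_j-e_j\le f\le u_j+e_j$. By (3.2) and Proposition A.2 (ii), both inclusions in
$$\{u_j-e_j\ge t\}\subset\{u_j\ge t\}\subset\{u_j+e_j\ge t\}$$
are faithful outside a set of levels of measure at most $Ch_j^{\beta-d}$. Their composition factors through $\{f\ge t\}$, so $k(f,t)\ge k(u_j,t)$ outside this set. The Borel–Cantelli lemma gives $k(f,t)\ge\limsup_jk(u_j,t)$ almost everywhere.

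Finally, the case $h=1$ and Proposition A.1 give $\kappa(f)\le C$. $\square$

**Lemma 3.2** *Let $Y=(Y_z)$ be random, with $\mathbb E\|Y_z-\theta_z\|^4\le\eta^4$ for every $z$. Then, for all $m\ge1$,*
$$\mathbb E\int_{\mathbb R}|k^{\ge m}(g_Y,t)-k^{\ge m}(g_\theta,t)|\,dt\le CN\eta\,m^{-3/4}.$$
*If $\sigma\le1$, this applies to $Y=\hat\theta$ with $\eta=C\sigma$.*

**Proof** By (2.1), $\mathbb E\sum_Q\sup_Q|g_Y-g_\theta|^4\le CN\eta^4$. Apply Proposition A.3 and Jensen's inequality. Since $f$ is bounded, we also have
$$\mathbb E\|\hat\theta_z-\theta_z\|^4\le C\big((nh^d)^{-2}+(nh^d)^{-3}\big),$$
which gives the last claim. $\square$

**Lemma 3.3** *For every $z$ and $\eta>0$, we have $\mathbb E\hat K_{z,\eta}(y)=K_\eta(y-\theta_z)$. Moreover, the variable*
$$W_{z,\eta}=\int\Big(1+\frac{\|y-\theta_z\|}\eta\Big)|\hat K_{z,\eta}(y)|\,dy$$
*satisfies $\mathbb EW_{z,\eta}^2\le\exp\big(C(1+\sigma^2/\eta^2)\big)$.*

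Here and in the next proof, the sample is extended to an infinite i.i.d. sequence. Then $(X_l)_{l\le n'}$ is a Poisson process with intensity $\nu f$.

**Proof** For every bounded complex function $u$,
$$\mathbb E\prod_{l\le n'}\big(1+u(X_l)\big)=\exp\Big(\nu\int uf\Big).\tag{3.3}$$
Extend $\langle\cdot,\cdot\rangle$ bilinearly. For $\zeta\in\mathbb C^J$, put
$$u_\zeta=\frac{i\langle\zeta,\psi_z\rangle}{\nu\eta},\qquad H(\zeta)=e^{-i\langle\zeta,\theta_z\rangle/\eta}\prod_{l\le n'}\big(1+u_\zeta(X_l)\big).$$
Applying (3.3) to $u_\zeta$ and to $|1+u_\zeta|^2-1$, we obtain
$$\mathbb EH(\zeta)=1,\qquad\mathbb E|H(\zeta)|^2=\exp\Big(\nu\int|u_\zeta|^2f\Big)\le\exp\big(C\|\zeta\|^2\sigma^2/\eta^2\big).$$
Fourier inversion gives
$$\eta^J\hat K_{z,\eta}(\theta_z+\eta x)=(2\pi)^{-J}\int e^{-i\langle\omega,x\rangle}\chi(\omega)H(\omega)\,d\omega .$$
Taking expectations proves the first claim.

The function $(1+\|x\|)^{-J}$ is square integrable on $\mathbb R^J$. Hence the Cauchy–Schwarz inequality and Plancherel's theorem give
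$$W_{z,\eta}^2\le C\sum_{|\alpha|\le J+1}\|\partial^\alpha(\chi H)\|_2^2 .$$
Since $H$ is entire, Cauchy's formula on polydiscs of radius one gives $\mathbb E|\partial^\alpha H(\omega)|^2\le C\exp(C\sigma^2/\eta^2)$ for $\|\omega\|\le1$ and $|\alpha|\le J+1$. The second claim follows. $\square$

**Proof of Theorem 3.1 (i)** By Lemma 3.1, the convention on the event $[n'>n]$ adds at most $C\,\mathbb P(n'>n)\le Ce^{-cn}$ to the risk, and we ignore it from now on. Replacing $\kappa(f)$ by
$$\kappa(g_\theta)=\kappa^{\ge M}(g_\theta)+\sum_{m=1,2,4,\dots,M/2}\kappa^{[m]}(g_\theta)$$
costs at most $Ch^{\beta-d}$. For the large components, Lemma 3.2 gives
$$\mathbb E|\kappa^{\ge M}(f_n)-\kappa^{\ge M}(g_\theta)|\le CN\sigma M^{-3/4}.\tag{3.4}$$

*Bias of $T_m$.* The functions $\hat K_{z,\eta_m}$, $z\in\mathcal Z$, are independent, and $\kappa^{[m]}(g_y)$ is bounded in $y$. By Lemma 3.3 and Fubini's theorem,
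$$\mathbb ET_m=\mathbb E\,\kappa^{[m]}(g_{\theta+\eta_m\xi}),$$
where the $\xi_z$ are i.i.d. with density $K$. Lemma 3.2, applied with $m$ and with $2m$, gives
$$|\mathbb ET_m-\kappa^{[m]}(g_\theta)|\le CN\eta_mm^{-3/4}=CN\sigma M^{-1/2}m^{-1/4}.\tag{3.5}$$
The factor $m^{-1/4}$ is summable over the powers of two.

*Variance of $T_m$.* Write $\kappa^{[m]}=\sum_S\kappa^{\{S\}}$, where $S$ runs over the sets of cells with connected union and $m\le\operatorname{Card}S<2m$. Let $T_m=\sum_ST_S$ be the corresponding decomposition.

The components of $\{g_y\ge t\}$ with trace $S$ are exactly the components of $\{g_y\ge t\}\cap\bigcup S$ with trace $S$. Indeed, a set with trace $S$ meets no other cell, and so has a neighborhood in $\Omega$ contained in $\bigcup S$. Thus $\kappa^{\{S\}}(g_y)$ depends only on the $y_z$ with $z\in V(S)$, the set of vertices of the cells of $S$. Note that $\operatorname{Card}V(S)\le2^{d+1}m$.

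The kernels indexed by the other vertices integrate to one. Hence $T_S$ and $T_{S'}$ are independent whenever $V(S)\cap V(S')=\emptyset$.

By Proposition A.2 (i) and (2.1),
$$|\kappa^{\{S\}}(g_y)-\kappa^{\{S\}}(g_\theta)|\le C\sum_{z\in V(S)}\|y_z-\theta_z\|\le C\eta_m\prod_{z\in V(S)}\Big(1+\frac{\|y_z-\theta_z\|}{\eta_m}\Big).$$
Therefore $|T_S-\kappa^{\{S\}}(g_\theta)|\le C\eta_m\prod_{z\in V(S)}W_{z,\eta_m}$. Since $\sigma^2/\eta_m^2=M/m$, Lemma 3.3 yields
$$\operatorname{Var}T_S\le C\eta_m^2\exp\big(Cm(1+M/m)\big)\le\sigma^2e^{CM}.$$

Each cell meets fewer than $3^d$ others. Encoding a connected set of cells by a walk around a spanning tree, we see that a given vertex belongs to $V(S)$ for at most $e^{Cm}$ sets $S$. So there are at most $Ne^{Cm}$ dependent pairs $(S,S')$, and
$$\operatorname{Var}T_m\le N\sigma^2e^{CM}.\tag{3.6}$$

*Conclusion.* By (3.4)–(3.6), there is a constant $C_0$, independent of $c_0$, such that
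$$\mathbb E|\hat\kappa_n-\kappa(f)|\le C\big(h^{\beta-d}+N\sigma M^{-1/2}+N^{1/2}\sigma e^{C_0M}\big).$$
If $c_0\le1/(4C_0)$, the third term is at most $N^{3/4}\sigma$, which is negligible against the second. Finally $M\asymp\log n$, so that
$$N\sigma M^{-1/2}\asymp h^{-d}(nh^d\log n)^{-1/2}\asymp h^{\beta-d}\asymp(n\log n)^{-\gamma}.\qquad\square$$

**Proof of Theorem 3.2 (i)** Lemma 3.1 and Lemma 3.2 with $m=1$ bound the risk by $C(h^{\beta-d}+N\sigma)$. For the stated $h$, this is at most $Cn^{-\gamma}$. $\square$

We turn to the lower bounds. They use the method of two fuzzy hypotheses and Assouad's method (see Tsybakov [23]), together with two elementary facts.

First, if $u$ is smooth with $\|u\|_p\le\delta\rho^\beta$ and $\|\nabla^ru\|_p\le\delta\rho^{\beta-r}$, then
$$\|v\|^{-\beta}\|\Delta_v^ru\|_p\le C\delta\min\big\{(\rho/\|v\|)^\beta,(\|v\|/\rho)^{r-\beta}\big\}.\tag{3.7}$$
This follows from $\|\Delta_v^ru\|_p\le C\min\{\|u\|_p,\|v\|^r\|\nabla^ru\|_p\}$.

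Second, let $\Phi\ge0$ be smooth, radial and radially nonincreasing, with $\Phi(0)=1$ and support in the ball of radius $1/8$. Put $\Psi=\Phi(\cdot-x_0)-\Phi(\cdot+x_0)$, where $x_0=(1/4,0,\dots,0)$. For a cube $R\subset\Omega$ of side $h$ and center $x_R$, put $\Psi_R=\Psi((\cdot-x_R)/h)$. If $u$ is continuous and equal to a constant $s$ on $R$, then for all $x\in\mathbb R$ and $t\ne s$,
$$k(u+x\Psi_R,t)=k(u,t)+\mathbf 1_{\{s<t\le s+|x|\}}+\mathbf 1_{\{d=1\}}\mathbf 1_{\{s-|x|<t<s\}}.\tag{3.8}$$
Indeed, for $s<t\le s+|x|$ the perturbation adds an isolated closed ball, possibly reduced to a point. For $s-|x|<t<s$ it removes an open ball from the interior of $R$, which changes the count only when $d=1$. At the other levels the set is unchanged.

Priors of the following kind are obtained by duality in [11]. We give an explicit construction, in the spirit of the dual polynomial of Špalek [20].

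**Lemma 3.4** *Let $p<\infty$. For every large integer $D$, there are probability measures $\pi_0,\pi_1$ on $[-D,D]$ with the same moments up to order $2D$, such that*
$$\int|x|^pd\pi_j\le C\quad(j=0,1),\qquad\int|x|\,d(\pi_1-\pi_0)\ge c .$$

**Proof** Let $l_0=\lceil p/2\rceil+1\le D$ and $\mathcal X=\{1,\dots,D\}\cup\{\frac12,\frac32,\dots,l_0-\frac12\}$. Consider the partial fraction expansion
$$F(s)=\frac1{s\prod_{x\in\mathcal X}(1+s/x^2)}=\sum_{x\in\mathcal X\cup\{0\}}\frac{a_x}{s+x^2},$$
in which $a_0=1$ and $a_x=-\prod_{x'\in\mathcal X\setminus\{x\}}(1-x^2/x'^2)^{-1}$ for $x\in\mathcal X$. Expanding at $s=\infty$ shows that $\sum a_xx^{2l}=0$ for $0\le l\le D$.

For an integer $x\in\mathcal X$,
$$\prod_{j\le D,\,j\ne x}|1-x^2/j^2|=\frac{(D-x)!\,(D+x)!}{2\,(D!)^2}\ge\frac12 .$$
Each of the $l_0$ remaining factors has modulus at least $cx^2$, so $|a_x|\le Cx^{-p-2}$. For a half-integer $x\in\mathcal X$, Euler's product for the sine gives $\prod_{j\le D}|1-x^2/j^2|\ge1/(\pi x)$, so $|a_x|\le C$. Hence
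$$1\le\sum|a_x|\le C,\qquad\sum|a_x|x^p\le C.$$

Next, $x=\pi^{-1}\int_0^\infty x^2(s+x^2)^{-1}s^{-1/2}ds$ for $x\ge0$, and $\sum a_xx^2/(s+x^2)=-sF(s)$. Since $\sum_{x\in\mathcal X}x^{-2}\le7$, we get
$$-\sum a_xx=\frac1\pi\int_0^\infty sF(s)\frac{ds}{\sqrt s}\ge\frac1\pi\int_0^\infty e^{-7s}\frac{ds}{\sqrt s}.$$
The positive and negative parts of $\sum a_x\delta_x$ have equal mass. Normalize them and symmetrize them about zero to obtain $\pi_0$ and $\pi_1$, respectively. $\square$

**Proof of Theorem 3.1 (ii)** Let $h=(n\log n)^{-1/(2\beta+d)}$, $D=\lceil\log n\rceil$ and $\varepsilon=c_1h^\beta$, where $c_1$ is a small constant. Choose $q\asymp h^{-d}$ disjoint cubes $R_i\subset\Gamma$ of side $h$. For $\xi\in[-D,D]^q$, put
$$f_\xi=f_0+\varepsilon\sum_i\xi_i\Psi_{R_i}.$$
For large $n$, this is a density and $t_0\pm\varepsilon D\in I$. By (3.7) and (3.8),
$$|f_\xi-f_0|_{\beta,p}\le Cc_1\Big(\frac1q\sum_i|\xi_i|^p\Big)^{1/p},\qquad
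\kappa(f_\xi)=\kappa(f_0)+(1+\mathbf 1_{\{d=1\}})\,\varepsilon\sum_i|\xi_i|.$$
Draw $\xi$ from $\pi_j^{\otimes q}$, $j=0,1$. The two prior means of $\kappa(f_\xi)$ differ by some $\delta\ge c\varepsilon q$. Since $D^{2p}/q\to0$, Chebyshev's inequality shows that, with probability tending to one, $f_\xi\in\mathcal F$ and $\kappa(f_\xi)$ is within $\delta/10$ of its prior mean.

We claim that the two marginal laws of the sample are at total variation distance $o(1)$. Suppose first that we observe a Poisson process with intensity $2nf_\xi$. Under each prior, its restrictions to the cubes $R_i$ and to their complement are independent, and the law of the last one does not depend on the prior.

On $R_i$, the likelihood ratio of $\xi_i=x$ against $\xi_i=0$ is $\Lambda_x=\prod_l(1+\varepsilon x\Psi_{R_i}(X_l)/t_0)$. As in (3.3),
$$\mathbb E_0\Lambda_x\Lambda_{x'}=e^{\alpha xx'},\qquad\alpha=2n\varepsilon^2h^d\|\Psi\|_2^2/t_0\le Cc_1^2/\log n .$$
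Choose $c_1$ so small that $e\alpha D/2\le e^{-2}$. Using $l!\ge(l/e)^l$, we obtain
$$\mathbb E_0\Big(\int\Lambda_x\,d(\pi_1-\pi_0)\Big)^2=\sum_{l>2D}\frac{\alpha^l}{l!}\Big(\int x^ld(\pi_1-\pi_0)\Big)^2\le4\sum_{l>2D}\Big(\frac{e\alpha D}2\Big)^l\le n^{-4}.$$
The two marginal laws of the process are thus within $qn^{-2}=o(1)$ in total variation. With a probability that does not depend on $\xi$ and tends to one, the process has at least $n$ points. Selecting $n$ of them at random then produces an i.i.d. sample from $f_\xi$. This proves the claim.

Suppose now that $\tilde\kappa$ had risk at most $\delta/12$ on $\mathcal F$. Comparing it with the midpoint of the two prior means would give, by Markov's inequality, a test with both error probabilities at most $1/4+o(1)$. This contradicts the claim. Since $\delta\ge c(n\log n)^{-\gamma}$, the proof is complete. $\square$

The bumps just used all sit at the same level, where their contributions average out. To prove Theorem 3.2 (ii), we give each bump a level of its own. The staircase that does so is of the type used to show the sharpness of Sard's theorem (Whitney [25], Yomdin [26]).

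**Proof of Theorem 3.2 (ii)** Let $h=n^{-1/(2\beta+d)}$ and $\varepsilon=c_1h^\beta$. Put
$$\rho_j=2^{jd/\beta}h,\qquad\ell_0=h,\qquad\ell_{j+1}=2\ell_j+4\rho_j ,$$
so that $\ell_j=2^jh\big(1+2\sum_{i<j}2^{i(d/\beta-1)}\big)$. Fix two disjoint cubes $\Gamma_1,\Gamma_2\subset\Gamma$ that are translates of each other. Let $G$ be the largest integer such that $\ell_G$ does not exceed their side, and put $q=2^{Gd}$. Then
$$q\asymp\begin{cases}h^{-d}&\text{if }\beta>d,\\ \big(h\log(1/h)\big)^{-d}&\text{if }\beta=d,\\ h^{-\beta}&\text{if }\beta<d.\end{cases}\tag{3.9}$$

Generation $G$ consists of one cube of side $\ell_G$ in $\Gamma_1$. Split each cube of generation $j+1$ into $2^d$ congruent subcubes, which have side $\ell_j+2\rho_j$. The concentric cubes $R$ of side $\ell_j$ form generation $j$. Label the $2^d$ children of each cube by $\iota(R)=0,\dots,2^d-1$.

Let $\varphi_R$ be a smooth function with values in $[0,1]$, equal to one on $R$, supported in the subcube containing $R$, and such that $\|\nabla^r\varphi_R\|_\infty\le C\rho_j^{-r}$. Define
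$$s=\sum_{j<G}\ \sum_{R\text{ of generation }j}3\varepsilon\,2^{jd}\,\iota(R)\,\varphi_R .$$
Since $\varepsilon2^{jd}=c_1\rho_j^\beta$, the $j$-th layer satisfies (3.7) with $\rho=\rho_j$ and $\delta=Cc_1$. The $\rho_j$, $j<G$, form a geometric sequence bounded by one. Therefore $|s|_{\beta,p}+\|s\|_\infty\le Cc_1$. By expansion in base $2^d$, the cubes of generation zero can be listed as $R_0,\dots,R_{q-1}$ so that $s=3\varepsilon i$ on $R_i$.

Let $s'$ be the translate of $s$ to $\Gamma_2$. Put
$$f^*=f_0+s-s',\qquad f_\omega=f^*+\varepsilon\sum_i\omega_i\Psi_{R_i},\quad\omega\in\{0,1\}^q .$$
For small $c_1$, every $f_\omega$ belongs to $\mathcal F$ and is at least $t_0/2$ on $\Gamma$. Moreover, the disjoint intervals $I_i=t_0+3\varepsilon i+(0,\varepsilon)$ lie in $I$. By (3.8),
$$k(f_\omega,t)=k(f^*,t)+\omega_i\qquad\text{for }t\in I_i .$$
Since $f^*$ is $\mathcal C^\infty$, Sard's theorem shows that $k(f^*,t)$ is finite for almost every $t>0$.

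If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of the sample is at most $Cn\varepsilon^2h^d=Cc_1^2$. Their total variation distance is then at most $1/2$ for small $c_1$. Hence, for almost every $t\in I_i$, the average over $\omega$ of $\mathbb P_\omega(\tilde k(t)\ne k(f_\omega,t))$ is at least $1/4$. The maximal risk is thus at least $q\varepsilon/4$, and (3.9) completes the proof. $\square$

## A Geometrical results

In this appendix, constants depend only on $d$ and on the bound on the degrees. In particular, they do not depend on $h$. We use the Oleinik–Petrovsky–Thom–Milnor bound (see Basu, Pollack and Roy [1]). It states that the number of components of a subset of $\mathbb R^d$ defined by polynomial equations and inequalities is bounded in terms of $d$ and of the number and degrees of the polynomials.

To a bounded function $u$ on $\Omega$ we attach the $h$-spline
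$$e_h[u]=\sum_z\Big(\max_{Q\ni z}\sup_Q|u|\Big)w_z .\tag{A.1}$$
It satisfies $|u|\le e_h[u]$ and $|e_h[u]|_h\le C|u|_h$.

**Proposition A.1** *There is a constant $A$ with the following properties. Let $u$ be a polynomial and $F$ a closed cube of dimension at most $d$.*

*(i) Some set $\mathcal M(u,F)\subset F$ of at most $A$ points meets every component of $F\cap\{u\ge t\}$, for every $t$.*

*(ii) There is a set $\Sigma(u,F)$ of at most $A^2$ reals such that $F\cap\{u\ge s'\}\subset F\cap\{u\ge s\}$ is faithful whenever $s\le s'$ and $[s,s']\cap\Sigma(u,F)=\emptyset$.*

**Proof** For each relatively open face of $F$, including the vertices and the interior, consider the critical set of the restriction of $u$ to that face. These sets have boundedly many components, and $u$ is constant on each component by Sard's theorem. Form $\mathcal M$ by choosing one point in each.

Let $\mathcal C$ be one of the finitely many components of $F\cap\{u\ge t\}$. A maximizer of $u$ on $\mathcal C$ is a local maximizer on $F$, so it belongs to one of the critical components. That component is contained in $\mathcal C$, which proves (i).

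For $x,x'\in\mathcal M$, possibly equal, take the supremum of the levels $t$ at which $x$ and $x'$ lie in a common component of $F\cap\{u\ge t\}$. Let $\Sigma$ be the set of these suprema. If $[s,s']$ avoids $\Sigma$, the two level sets contain the same points of $\mathcal M$ and partition them in the same way. Now (ii) follows from (i). $\square$

The next estimate is an analogue, for splines and prescribed traces, of the cellular stability theorem of Skraba and Turner [19]. Piecewise polynomial approximation is also the main tool of [6] and [26].

**Proposition A.2** *Let $u$ and $v$ be $h$-splines.*

*(i) For every family $\mathcal S$, $\ \int_{\mathbb R}|k^{\mathcal S}(u,t)-k^{\mathcal S}(v,t)|\,dt\le C|u-v|_h$.*

*(ii) If $u\le v$, then $\{u\ge t\}\subset\{v\ge t\}$ is faithful outside a set of levels of measure at most $C|u-v|_h$.*

**Proof** Suppose first that $u\le v\le u+\varepsilon$, and that $u=v$ on every cell not containing a given vertex $z$. Let $U$ be the union of the cells containing $z$. Let $E$ be the set of levels within distance $\varepsilon$ of $\Sigma(u,F)\cup\Sigma(v,F)$ for some closed face $F$ of these cells, the cells themselves included. The measure of $E$ is at most $C\varepsilon$.

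Let $t\notin E$, and intersect the chain
$$\{v\ge t+\varepsilon\}\subset\{u\ge t\}\subset\{v\ge t\}\subset\{u\ge t-\varepsilon\}$$
with such a face $F$. The inclusions of the first set in the third, and of the second in the fourth, are faithful. Hence the middle inclusion is both surjective and injective on components. It is also faithful on all other faces of the grid, since $u=v$ there.

Inclusion therefore maps the nodes of $\mathcal G(u,t)$ bijectively to those of $\mathcal G(v,t)$, cell by cell, and it preserves edges. Conversely, suppose that the images of two nodes, in cells $Q$ and $Q'$, intersect. They then share a component of $Q\cap Q'\cap\{v\ge t\}$, which contains a point of $\{u\ge t\}$. By injectivity in $Q$ and in $Q'$, this point belongs to both original nodes. So the two graphs are isomorphic, and $\{u\ge t\}\subset\{v\ge t\}$ is faithful and preserves traces.

For $t\in E$, the two level sets have the same components disjoint from $U$, and each has at most $2^dA$ other components. Both assertions thus hold in this special case, with the bound $C\varepsilon$.

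For general $u\le v$, add the functions $w_z(v-u)$ to $u$ one at a time, and use $\sum_z\|w_z(v-u)\|_\infty\le2^d|v-u|_h$. For arbitrary $u$ and $v$, compare each of them with $u+e_h[v-u]$. $\square$

**Proposition A.3** *For all $h$-splines $u,v$ and all $m\ge1$,*
$$\int_{\mathbb R}|k^{\ge m}(u,t)-k^{\ge m}(v,t)|\,dt\le C\Big(\frac Nm\Big)^{3/4}\Big(\sum_Q\sup_Q|u-v|^4\Big)^{1/4}.$$

**Proof** We first show that, with $\varepsilon=\|u-v\|_\infty$,
$$\int_{\mathbb R}|k^{\ge m}(u,t)-k^{\ge m}(v,t)|\,dt\le4AN\varepsilon/m .\tag{A.2}$$
Call a component *large* if its size is at least $m$. A *mark* is a pair $(Q,x)$, where $Q$ is a cell and $x\in\mathcal M(u,Q)$. There are at most $AN$ marks.

To each large component of any level set of $u$, attach the set of marks whose point lies in it. Each such set has at least $m$ elements, and any two of them are nested or disjoint. The minimal ones are therefore disjoint, and their number $q$ is at most $AN/m$. Choosing a mark in each, we get points $x_1,\dots,x_q$ such that every large component, at every level, contains some $x_i$.

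Let $\mathcal C_i(t)$ be the component of $x_i$ in $\{u\ge t\}$, taken to be empty if $u(x_i)<t$. Put $t_i^+=\sup\{t:\mathcal C_i(t)\text{ is large}\}$. Put also
$$t_i^-=\sup\{t:x_j\in\mathcal C_i(t)\text{ for some }j<i\},\qquad t_1^-=-\infty .$$
Assigning to each large component the least index it contains, we obtain
$$k^{\ge m}(u,t)\le\operatorname{Card}\{i:t_i^-\le t\le t_i^+\}.$$

Suppose now that $t_i^-+\varepsilon<t<t_i^+-\varepsilon$. The component of $x_i$ in $\{v\ge t\}$ contains $\mathcal C_i(t+\varepsilon)$, so it is large. It is contained in $\mathcal C_i(t-\varepsilon)$, so it contains no $x_j$ with $j<i$. Hence
$$k^{\ge m}(v,t)\ge\operatorname{Card}\{i:t_i^-+\varepsilon<t<t_i^+-\varepsilon\}.$$
The positive part of $k^{\ge m}(u,t)-k^{\ge m}(v,t)$ thus has integral at most $2q\varepsilon$. Exchanging $u$ and $v$ proves (A.2).

Next, write $\varepsilon_Q=\sup_Q|u-v|$ and fix $\tau>0$. Let $\mathcal Z'$ be the set of vertices of the cells with $\varepsilon_Q>\tau$, and put $u'=u+\sum_{z\in\mathcal Z'}w_z(v-u)$. Then
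$$\|u'-v\|_\infty\le\tau,\qquad|u'-u|_h\le4^d\sum_{Q:\,\varepsilon_Q>\tau}\varepsilon_Q\le4^d\tau^{-3}\sum_Q\varepsilon_Q^4 .$$
By (A.2) and Proposition A.2 (i), the integral in the statement is at most $C\big(N\tau/m+\tau^{-3}\sum_Q\varepsilon_Q^4\big)$. It remains to take $\tau^4=(m/N)\sum_Q\varepsilon_Q^4$. $\square$

**Proposition A.4** *Let $u$ be continuous on $\Omega$. For all $t$ outside a countable set, $\liminf_jk(u_j,t)\ge k(u,t)$ whenever continuous functions $u_j$ converge uniformly to $u$. In particular, $k(u,\cdot)$ is a Borel function.*

**Proof** Every local maximum value of $u$ is the supremum of $u$ over the intersection of $\Omega$ with a rational ball. There are thus countably many such values. For any other $t$, the set $\{u>t\}$ is dense in $\{u\ge t\}$.

Let $q\le k(u,t)$ be a positive integer. By successive splitting, $\{u\ge t\}$ is a union of $q$ disjoint nonempty compact sets. Each is relatively open, and so contains a point where $u>t$. Surround these sets by disjoint open sets. Outside their union, $u$ stays below $t$ by a positive margin. Hence $k(v,t)\ge q$ for every continuous $v$ close enough to $u$.

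Taking $v=u+s$ with $s$ a small constant shows that $k(u,\cdot)$ is lower semicontinuous outside a countable set, hence Borel. $\square$
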